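# Relative Error and Bias of Generator Estimates of Rare Default Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator fitted to a one-year Transition Probability Matrix (TPM) can assign a positive probability of default to a rating in which no default was observed. We ask when that number is accurate in relative terms. The data are $n$ independent obligors per rating from a Markov chain with a fixed number $h$ of states. Its generator may depend on $n$, and its exit rates are at most a fixed $\lambda<\pi$.

We characterize the sequences of generators along which maximum likelihood recovers every transition probability with vanishing relative error, and show that no estimator does so on a strictly larger class. When the rates tend to zero and the target probability is not exponentially small in $n$, the worst limiting ratio of the mean one-year estimate to the truth is the Bell number of order $h-1$. This equals 877 for eight states. On the class above, recording transitions seen only once as non-moves removes this bias. Finally, for small rates of a common order and away from critical sample sizes, diagonal and weighted adjustment of the matrix logarithm overestimate distant transitions by explicit factors. For eight states the factor can be 1575, in a regime where maximum likelihood is relatively consistent.

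## 1 Introduction

Highly rated companies hardly ever default within a year, so the top of the default column of an observed TPM usually consists of zeros. Banks nevertheless need a probability of default (PD) for these ratings. A continuous time Markov chain (CTMC) supplies one, because it lets a company default through several downgrades, each of which has been observed. This is a main argument for working with generators, see [LS02] and [CHL04]. An alternative based on confidence bounds is given in [PT05].

When only TPMs are available, the generator is estimated by adjusting the matrix logarithm ([IRW01], [KS01]), by maximum likelihood through the Expectation-Maximization (EM) algorithm, or by Markov chain Monte Carlo (MCMC), see [BS05]. Dos Reis and Smith [dRS18] compare these methods numerically and find that they differ most in the high ratings. Weighted adjustment and MCMC overestimate the PD there, and quasi-optimisation can delete a transition that was observed. The EM algorithm does best, yet the investment grade errors show no general decline as the sample grows.

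The existing theory does not address these findings. Consistency and asymptotic normality are known for a fixed generator ([BS05], [KW13], [KW14]), and [dRPS20] derives confidence intervals for PDs from them. With a fixed generator, however, every possible transition is eventually observed many times. Davies [Dav10] shows that diagonal adjustment gives a closest generator to the logarithm in the maximum row sum norm, but a norm bound gives no relative control of a tiny entry.

**The problem at hand.** Suppose a PD is so small that the sample will most likely contain no such default. Does the fitted generator get it right up to a factor $1+o(1)$, and if not, by what factor is it wrong? To keep the event rare as the sample grows, we let the true generator depend on the sample size. We have not found this question in the literature.

**Contribution of this work.** Throughout, the number of states is fixed, the cohorts have equal size and the exit rates are at most $\lambda<\pi$.

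1. The maximum likelihood estimator (MLE) is relatively consistent exactly when each migration is either observed often, or is both unlikely to be observed and almost entirely due to multiple jumps. No estimator enlarges this class (Theorem 2.5).
2. For vanishing rates we obtain an $L^1$ expansion of the MLE (Theorem 2.7). For probabilities that are not exponentially small, the bias is at worst that of replacing the horizon $t$ by a Poisson number of years with mean $t$. This bound is attained. Ignoring singletons removes the bias on the class in item 1 (Theorems 2.8 and 4.1).
3. For small rates of a common order we compute the limiting relative errors of the competing algorithms. We also locate critical sample sizes at which the error of the MLE returns to order one (Section 4).

**Remark 1.1.** Our results concern any global maximizer of the likelihood, which is the target of the EM algorithm. We need no uniqueness, and we do not study convergence of the iteration.

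Section 2 treats the MLE. Section 3 recalls its competitors and Section 4 compares them. Three lemmas are proved in the Appendix.

## 2 The Maximum Likelihood Estimator

**Preliminaries and conventions.** The states are $1,\dots,h$, and $h$ is default. A *cell* is a pair $e=(i,j)$ with $i<h$ and $j\ne i$. For a generator $Q$ write $q_i=-q_{ii}$, $q_*=\max_i q_i$, $P(t)=\mathrm e^{tQ}$ and $P=P(1)=(p_{ij})$. Fix $0<\lambda<\pi$ and let

$$\mathcal Q=\{\text{generators } Q:\ q_*\le\lambda,\ q_h=0\}.$$

The true generator is $Q=Q_n\in\mathcal Q$, and we usually omit the index. From each state we start $n$ independent obligors. Let $N_{ij}$ count those starting in $i$ and found in $j$ after one year. The observed TPM is $F=N/n$. The MLE $\hat Q$ is any measurable maximizer over the compact set $\mathcal Q$ of

$$\ell(Q')=\sum_{s,r}F_{sr}\log(\mathrm e^{Q'})_{sr}.$$

Without a bound on the rates a maximizer need not exist ([BS05], [BB26]). Hats, primes and other decorations pass from a generator to its transition matrices.

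Inequalities and absolute values of matrices are entrywise, and $J$ is the matrix of ones. Positive constants $c,C$ may depend on $h$, $\lambda$ and a fixed horizon $t>0$, but never on $n$.

A *path* $\gamma$ from $s$ to $r$ is a chain of cells that visits no state twice, and $|\gamma|$ is its number of cells. For numbers $x=(x_e)$ put

$$x^\gamma=\prod_{e\in\gamma}x_e,\qquad \Phi_{sr}(x,t)=\sum_{\gamma:s\to r}\frac{t^{|\gamma|}}{|\gamma|!}\,x^\gamma,\qquad \Phi_{ss}(x,t)=1 .$$

The following estimates preserve the size of each entry. Bounds like (c) are known in numerical analysis, see [XY08].

**Lemma 2.1.** *Every generator with $q_h=0$ satisfies*

$$\mathrm e^{-q_*t}\,\Phi(Q,t)\le P(t)\le\Phi(Q,t).\tag{2.1}$$

*For $Q,Q'\in\mathcal Q$ and $0\le v\le\max(t,3h)$ the following hold.*

*(a) $P(v)\le CP$, $P\le CP(t)$ and $q_e\le Cp_e$. Also $p^\gamma\le Cp_{sr}$ for every path from $s$ to $r$.*

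*(b) If $q'_e\le ap_e$ for all cells, with $a\ge1$, then $P'(v)\le Ca^{h-1}P$.*

*(c) If $|q'_e-q_e|\le ap_e$ for all cells, with $0\le a\le1$, then $|P'(t)-P(t)|\le CaP(t)$.*

*(d) If $|P'-P|\le aP+bJ$, with $0\le a\le1$ and $b\ge0$, then $|Q'-Q|\le C(aP+bJ)$.*

The next lemma is deterministic, so it also applies to modified data. Write $\bar p_{sr}=p_{sr}+1/n$.

**Lemma 2.2.** *Let $F$ be any stochastic matrix with $F_{hh}=1$, and put $\zeta=1/n+\sum_{s,r}(F_{sr}-p_{sr})^2/\bar p_{sr}$. Then for all $s,r$,*

$$|\hat p_{sr}-p_{sr}|+|\hat q_{sr}-q_{sr}|\le C\big(\sqrt{\zeta p_{sr}}+\zeta\big).$$

For the observed TPM we have $\mathbb E\zeta\le C/n$. This remains true if each entry of $F$ is changed by $O(1/n)$.

We also need the score. Put $W_{sr}=F_{sr}/\hat p_{sr}$, with $W_{sr}=0$ if $F_{sr}=0$. Differentiating the exponential gives, for a cell $(i,j)$,

$$\frac{\partial\ell}{\partial q_{ij}}(\hat Q)=\sum_{s<h}\sum_rW_{sr}\int_0^1\hat p_{si}(v)\big[\hat p_{jr}(1-v)-\hat p_{ir}(1-v)\big]\,dv .\tag{2.2}$$

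### 2.1 Relative Consistency

**Definition 2.3.** A matrix-valued estimator $T_n$ is *relatively consistent* along $(Q_n)$ if $\mathbb P(|T_n-P|\le\varepsilon P)\to1$ for every $\varepsilon>0$.

**Definition 2.4.** The sequence $(Q_n)$ is *resolved* if there are $\varepsilon_n\to0$ such that, for large $n$, each cell $e$ is of one of two kinds:

- *visible*: $np_e\ge1/\varepsilon_n$;
- *invisible*: $np_e\le\varepsilon_n$ and $q_e\le\varepsilon_np_e$.

A constant sequence is resolved. So is a tridiagonal generator on eight states with rates of order $n^{-2/3}$. In the latter case the top rating has a PD of order $n^{-14/3}$, far below the smallest observable frequency $1/n$.

**Theorem 2.5 (Relative consistency).**

*(i) Let $(Q_n)\subset\mathcal Q$ be resolved and fix $t>0$. With probability tending to one, $\hat q_e=0$ on all invisible cells and*

$$|\hat P(t)-P(t)|\le O_{\mathbb P}(\sqrt{\varepsilon_n})\,P(t).$$

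*(ii) An estimator that is relatively consistent along every resolved sequence is relatively consistent along no other sequence in $\mathcal Q$.*

*In particular, $\hat P$ is relatively consistent along $(Q_n)$ if and only if $(Q_n)$ is resolved.*

*Proof.* (i) The expected number of observations in invisible cells is at most $h^2\varepsilon_n$. With probability tending to one there are none. On visible cells and on the diagonal, $F_{sr}/p_{sr}\to1$ in probability by Chebyshev's inequality, and $\hat p_{sr}/p_{sr}\to1$ by Lemma 2.2. Let $\chi$ be the indicator of the invisible cells. Then

$$W_{sr}=1-\chi_{sr}+o_{\mathbb P}(1)\qquad(s<h).$$

The constant $1$ contributes nothing to (2.2), since the rows of $\hat P(1-v)$ sum to one. Hence

$$\frac{\partial\ell}{\partial q_{ij}}(\hat Q)=o_{\mathbb P}(1)+\sum_{s,r}\chi_{sr}\int_0^1\hat p_{si}(v)\hat p_{ir}(1-v)\,dv-\sum_{s,r}\chi_{sr}\int_0^1\hat p_{si}(v)\hat p_{jr}(1-v)\,dv .$$

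By the Chapman–Kolmogorov equation and Lemma 2.2, the first sum is at most $\sum\chi_{sr}\hat p_{sr}=o_{\mathbb P}(1)$. If $(i,j)$ is invisible, the term $(s,r)=(i,j)$ of the second sum is at least $\mathrm e^{-\lambda}$. The derivative is therefore negative with probability tending to one. Lowering a positive rate keeps a generator in $\mathcal Q$, so a negative derivative forces $\hat q_{ij}=0$.

On invisible cells we now have $|\hat q_e-q_e|\le\varepsilon_np_e$. On visible cells Lemma 2.2 gives $|\hat q_e-q_e|\le O_{\mathbb P}(\sqrt{\varepsilon_n})p_e$. Lemma 2.1(c) completes the proof of (i).

(ii) We use Le Cam's contiguity method [vdV98, Chapter 6]. Suppose $T_n$ is relatively consistent along all resolved sequences and along $(Q_n)$. Take any subsequence on which $np_e\to\mu_e\in[0,\infty]$ for every cell, and let $R=\{e:0<\mu_e<\infty\}$. It suffices to show that $R$ is empty and that $q_e=o(p_e)$ whenever $\mu_e=0$. We work on this subsequence, and constants may depend on $\mu$. A resolved sequence defined on it can be completed by the zero generator.

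Obtain $Q^\flat$ from $Q$ by deleting the rates with $\mu_e=0$. These rates are $o(1/n)$ by Lemma 2.1(a). Let $U_R$ have rate $\lambda/h$ on $R$ and zero on all other cells. For $1\le a\le n$ put

$$Q^{(a)}=(1-a/n)\,Q^\flat+(a/n)\,U_R\in\mathcal Q .$$

For large $n$ we have $\|Q^{(a)}-Q\|\le Ca/n$ and $q^{(a)}_e\le Cap_e$. Together with Lemma 2.1(b), this gives

$$|P^{(a)}-P|\le \frac{Ca}{n}J,\qquad P^{(a)}\le Ca^{h-1}P .\tag{2.3}$$

Fix $a$. Use the second bound on the cells with $\mu_e=0$ and the first on the remaining entries. For each row $s$ we get

$$\Delta_s:=\sum_{r:\,p_{sr}>0}\frac{(p^{(a)}_{sr}-p_{sr})^2}{p_{sr}}=O(1/n).$$

The likelihood ratio of $Q^{(a)}$ to $Q$ has second moment $\prod_s(1+\Delta_s)^n=O(1)$ under $Q$. By the Cauchy–Schwarz inequality, events whose probability tends to zero under $Q$ have the same property under $Q^{(a)}$. Thus $|T_n-P|\le P/a$ with probability tending to one under $Q^{(a)}$.

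Now let $a=a_n\to\infty$ so slowly that this last statement persists. We also require $a_n^hnp_e\to0$ when $\mu_e=0$, and $a_n/(np_e)\to0$ when $\mu_e=\infty$. Put $Q'=Q^{(a_n)}$. On $R$ we have $np'_e\ge ca_n$. With (2.3), this shows that $(Q'_n)$ is resolved, its visible cells being those with $\mu_e>0$.

Under $Q'$ the estimator $T_n$ is therefore relatively close to both $P$ and $P'$. It follows that $|P'-P|\le o(1)P$. This rules out any cell in $R$, where $p'_e/p_e\to\infty$. Lemma 2.1(d) with $b=0$ then gives $q_e=|q'_e-q_e|=o(p_e)$ whenever $\mu_e=0$. ∎

Part (ii) says that the class is maximal under inclusion. Another estimator can succeed on an unresolved sequence, but only by failing on a resolved one.

### 2.2 The Bias

Theorem 2.5 describes a typical sample. A rare sample contains an obligor in an invisible cell, and that cell then has frequency $1/n$, far above its probability. To find the mean of the MLE we must follow it on such samples. We do so for small rates.

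Let $u_e(Q)=\Phi_e(Q,1)-q_e$ be the weight of the indirect paths across the cell $e$.

**Lemma 2.6.** *There is $\eta_0=\eta_0(h,\lambda)>0$ with the following property. Let $F$ be stochastic with $F_{hh}=1$ and $\eta:=\max_i(1-F_{ii})\le\eta_0$. Then for every cell,*

$$\big|\hat q_e-(F_e-u_e(\hat Q))_+\big|\le C\eta F_e,\qquad \hat q_e\le2F_e .$$

So the direct rate of a cell is, approximately, whatever frequency the other fitted rates leave unexplained. This resembles the recursive truncation introduced by Buchmann and Grübel [BG04] for compound Poisson laws.

We also consider a modified estimator. Form $F^\circ$ by recording each obligor who is alone in its cell as having kept its rating, so that $F^\circ_e=F_e\mathbf 1\{N_e\ge2\}$. Let $\hat Q^\circ$ be the MLE computed from $F^\circ$. Along a resolved sequence $F^\circ=F$ with probability tending to one, so Theorem 2.5 also holds for $\hat Q^\circ$.

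Using the *true* indirect weights, define

$$\tilde q_e=(F_e-u_e(Q))_+,\qquad \tilde q^\circ_e=(F^\circ_e-u_e(Q))_+ .$$

**Theorem 2.7 (Expansion in mean).** *Suppose $q_*\to0$. For $s\ne r$ and fixed $t>0$,*

$$\mathbb E\big|\hat p_{sr}(t)-\Phi_{sr}(\tilde q,t)\big|\le o(1)\,p_{sr}+C\mathrm e^{-cn}.$$

*The same holds with $\hat p^\circ$ and $\tilde q^\circ$. The sequence need not be resolved.*

*Proof.* By Hoeffding's inequality, the event $\mathcal E=\{\eta\le\eta_0\}$ fails with probability at most $C\mathrm e^{-cn}$ for large $n$. Both quantities are bounded, so it remains to treat $\mathcal E$.

On $\mathcal E$ we have $\hat q_e\le2F_e$, $\tilde q_e\le F_e$ and $\hat q_*\le2\eta$. Applying (2.1) and telescoping the products gives

$$\big|\hat p_{sr}(t)-\Phi_{sr}(\tilde q,t)\big|\mathbf 1_{\mathcal E}\le C\sum_{\gamma:s\to r}F^\gamma Y_\gamma,\qquad Y_\gamma=\mathbf 1_{\mathcal E}\Big(\eta+\sum_{e\in\gamma}\frac{|\hat q_e-\tilde q_e|}{F_e}\Big)\le C .$$

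Here we set $Y_\gamma=0$ if $F^\gamma=0$. Paths with $p^\gamma=0$ can be ignored.

We now size-bias the sample. Let $\mathbb P^\gamma$ be the law under which, for each $(i,j)\in\gamma$, the first obligor starting in $i$ is made to end in $j$. The cells of a path lie in different rows, and obligors within a row are exchangeable. Hence, for any function $Y\ge0$ of the counts,

$$\mathbb E[F^\gamma Y]=p^\gamma\,\mathbb E^\gamma[Y].\tag{2.4}$$

Since $p^\gamma\le Cp_{sr}$ and $Y_\gamma$ is bounded, it is enough to prove that $Y_\gamma\to0$ in $\mathbb P^\gamma$-probability. All stochastic orders in the rest of this proof refer to $\mathbb P^\gamma$.

The forced obligors change $F$ by $O(1/n)$. Thus $\eta=o_{\mathbb P}(1)$, and Lemma 2.2 gives, for every cell $f$,

$$|\hat q_f-q_f|=O_{\mathbb P}\big(\sqrt{\bar p_f/n}\big),\qquad \hat q_f+q_f=O_{\mathbb P}(\bar p_f).$$

Let $\sigma$ be a path with at least two cells joining the endpoints of $e\in\gamma$. Lemma 2.1(a) gives $\bar p^\sigma\le C\bar p_e$. Also $\bar p_g\to0$ for every cell $g$. Telescoping again,

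$$|\hat q^\sigma-q^\sigma|\le O_{\mathbb P}(1)\sqrt{\bar p^\sigma/n}\ \sum_{f\in\sigma}\ \prod_{g\in\sigma\setminus\{f\}}\sqrt{\bar p_g}=o_{\mathbb P}(\bar p_e).$$

Therefore $u_e(\hat Q)-u_e(Q)=o_{\mathbb P}(\bar p_e)$, and Lemma 2.6 yields

$$|\hat q_e-\tilde q_e|\le C\eta F_e+o_{\mathbb P}(\bar p_e).$$

Under $\mathbb P^\gamma$ the count $N_e$ is one plus a binomial variable with parameters $n-1$ and $p_e$. So

$$\mathbb E^\gamma[1/N_e]=\frac{1-(1-p_e)^n}{np_e}\le\min\Big\{1,\frac1{np_e}\Big\},$$

and $\mathbb E^\gamma[\bar p_e/F_e]\le2$. This proves $Y_\gamma=o_{\mathbb P}(1)$.

For the modified estimator, apply Lemmas 2.2 and 2.6 to $F^\circ$, while keeping $F$ in (2.4) and in the denominators of $Y_\gamma$. The argument is unchanged, because $F^\circ_e\le F_e$ on cells and $|F^\circ-F|\le hJ/n$. ∎

Let $\Pi_t$ be a Poisson variable with mean $t$. Recall that $\mathbb E\,\Pi_1^d$ is the Bell number of order $d$, the number of partitions of a set with $d$ elements.

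**Theorem 2.8 (Worst bias and its removal).** *Suppose $q_*\to0$. Fix $t>0$ and $s\ne r$, and assume $\log p_{sr}=o(n)$. Then*

$$1-o(1)\le\frac{\mathbb E\,\hat p_{sr}(t)}{p_{sr}(t)}\le\frac{\mathbb E\,p_{sr}(\Pi_t)}{p_{sr}(t)}+o(1)\le\mathbb E\big[(\Pi_t/t)^{h-1}\big]+o(1).\tag{2.5}$$

*If $(Q_n)$ is also resolved, then*

$$\mathbb E\left|\frac{\hat p^\circ_{sr}(t)}{p_{sr}(t)}-1\right|\to0 .$$

*Proof.* Put $m_e=\mathbb E\tilde q_e$ and $u_e=u_e(Q)$. Different rows of $F$ are independent, so Theorem 2.7 gives

$$\mathbb E\,\hat p_{sr}(t)=\Phi_{sr}(m,t)+o(p_{sr}).\tag{2.6}$$

By (2.1) we have $p_e-u_e=q_e+o(p_e)$. By Jensen's inequality and $\tilde q_e\le F_e$,

$$(p_e-u_e)_+\le m_e\le p_e .$$

The left inequality gives $m^\gamma\ge q^\gamma-o(p^\gamma)$. With Lemma 2.1, this proves the lower bound in (2.5).

The matrix $P-I$ is a generator with exit rates at most $q_*$. The right inequality and (2.1) therefore give

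$$\Phi(m,t)\le\Phi(P-I,t)\le \mathrm e^{q_*t}\,\mathrm e^{t(P-I)}=\mathrm e^{q_*t}\,\mathbb E\,P(\Pi_t).$$

The variable $\Pi_t/t$ has mean one, so its integer moments are nondecreasing. Hence

$$\mathbb E\,p_{sr}(\Pi_t)\le\mathbb E\,\Phi_{sr}(Q,\Pi_t)\le\mathbb E\big[(\Pi_t/t)^{h-1}\big]\,\Phi_{sr}(Q,t),$$

and (2.5) follows.

Now let the sequence be resolved. On a visible cell,

$$\mathbb E|\tilde q_e-q_e|+\mathbb E|\tilde q^\circ_e-q_e|\le2\sqrt{p_e/n}+1/n+o(p_e)=o(p_e).\tag{2.7}$$

On an invisible cell, $q_e=o(p_e)$ and

$$\mathbb E\tilde q^\circ_e\le\mathbb E[N_e(N_e-1)]/n\le np_e^2=o(p_e).$$

Telescoping along each path and using independence of the rows gives $\mathbb E|\Phi_{sr}(\tilde q^\circ,t)-\Phi_{sr}(Q,t)|=o(p_{sr})$. Theorem 2.7 and (2.1) finish the proof. ∎

We show in Section 4 that the last bound in (2.5) is attained along a resolved sequence.

## 3 Competitor Algorithms

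We use the definitions in [dRS18, Section 3].

### 3.1 Deterministic algorithms

Let $L=\log F$ be the principal logarithm, whose rows sum to zero. In all the settings below it exists with probability tending to one. When it does not, the algorithms may return any generator. Put

$$B_i=\sum_{j\ne i}(-L_{ij})_+,\qquad G_i=|L_{ii}|+\sum_{j\ne i}(L_{ij})_+ .$$

**Diagonal Adjustment (DA)** [IRW01] uses the rates $(L_{ij})_+$.

**Weighted Adjustment (WA)** [IRW01] uses the rates $(1-B_i/G_i)(L_{ij})_+$, and leaves zero rows unchanged.

**Quasi-Optimisation of the Generator (QOG)** [KS01] is the Euclidean projection of $L$ onto the generators. The optimality conditions give the off-diagonal entries $(L_{ij}-\theta_i)_+$ and the diagonal entry $L_{ii}-\theta_i$, where $\theta_i$ makes the row sum zero. This sum equals $B_i$ at $\theta_i=0$, and its slope lies between $-h$ and $-1$. Hence

$$B_i/h\le\theta_i\le B_i.\tag{3.1}$$

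### 3.2 Statistical algorithm: the posterior mean

The sampler of [BS05] puts independent gamma priors on the rates, with fixed shapes $\alpha_{ij}>0$ and scales $1/\beta_i$. It targets the generator with rates

$$q^{\mathrm{MC}}_{ij}=\mathbb E\Big[\frac{K_{ij}+\alpha_{ij}}{S_i+\beta_i}\,\Big|\,N\Big].\tag{3.2}$$

Here the expectation is under the posterior, $K_{ij}$ is the total number of jumps from $i$ to $j$, and $S_i$ is the total time spent in $i$. We study this exact posterior mean. The variant that reports a posterior mode is not covered.

## 4 Benchmarking the Algorithms

Let $Q=\delta A$, where $A$ is a fixed generator with $h$ absorbing and $\delta=\delta_n\to0$. Constants may now depend on $A$. The *distance* $d(i,j)$ is the least number of jumps that $A$ needs to go from $i$ to $j$. If $d=d(i,j)$ is finite, then $(A^d)_{ij}>0$ and

$$p_{ij}(t)\sim\frac{(\delta t)^d}{d!}(A^d)_{ij}.$$

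### 4.1 Error in Probability of Default

Assume that for some integer $k\ge1$,

$$n\delta^k\to\infty,\qquad n\delta^{k+1}\to0 .\tag{4.1}$$

A typical sample then shows all migrations of distance at most $k$ and no others, and the sequence is resolved.

Let $E_k(z)=\sum_{j=0}^kz^j/j!$. For a power series $\varphi$, let $[\varphi]_+$ be the series with its negative coefficients deleted, and let $[z^d]\varphi$ be the coefficient of $z^d$. Define

$$\mathcal R_d(\varphi)=\frac{d!}{t^d}\,[z^d]\,\mathrm e^{t\varphi(z)},\qquad M=\mathcal R_d\Big(z+\sum_{j>k}\frac{z^j}{j!}\Big),\qquad D=\mathcal R_d\big([\log E_k]_+\big).$$

The numbers $M$ and $D$ depend only on $d$, $k$ and $t$.

**Theorem 4.1.** *Let $Q=\delta A$ satisfy (4.1). Fix $t>0$ and states with $1\le d=d(s,r)<\infty$. The ratio of the estimate of $p_{sr}(t)$ to its true value behaves as follows.*

*(i) For the MLE it tends to $1$ in probability, and its mean tends to $M$.*

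*(ii) For the MLE without singletons it tends to $1$ in $L^1$.*

*(iii) For DA and WA it tends to $D$ in probability, and the lower limit of its mean is at least $D+M-1$. Moreover, $D>1$ exactly when $d\ge k+2$.*

*(iv) For QOG it tends to $1$ in probability.*

*(v) For the posterior mean generator, with $r=h$ and $d>k$, it tends to infinity uniformly over samples.*

*Proof.* Say that a sequence of random matrices $X$ has *symbol* $\varphi=\sum\varphi_jz^j$ if $X_{ij}=0$ whenever $d(i,j)=\infty$, and

$$\delta^{-l}X_{ij}\to\varphi_l\,(A^l)_{ij}\quad\text{in probability whenever } l=d(i,j)<\infty .$$

Symbols multiply. Indeed, in the $(i,j)$ entry of a product, only intermediate states on shortest paths contribute at order $\delta^l$. For $0\le a\le l$ they satisfy

$$\sum_{x:\ d(i,x)=a,\ d(x,j)=l-a}(A^a)_{ix}(A^{l-a})_{xj}=(A^l)_{ij}.$$

Suppose also that $\|X\|=O_{\mathbb P}(\delta)$ and that $\psi$ is analytic at zero. Then $\psi(X)$ has symbol $\psi\circ\varphi$, since the terms of degree at least $h$ sum to $O_{\mathbb P}(\delta^h)$. In particular, a generator $X$ with symbol $\varphi$ satisfies

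$$(\mathrm e^{tX})_{sr}/p_{sr}(t)\to\mathcal R_d(\varphi)\quad\text{in probability}.\tag{4.2}$$

*The MLE.* Convergence in probability follows from Theorem 2.5. Since $p_{sr}\ge cn^{-d}$, Theorem 2.8 applies and gives (ii). For the mean in (i), (2.7) gives $m_e=q_e+o(p_e)$ on cells of distance at most $k$. On the other cells,

$$p_e\ge m_e\ge p_e-u_e\,\mathbb P(N_e\ge1)\ge p_e(1-nu_e)=(1-o(1))\,p_e .$$

The generator with rates $m_e$ thus has symbol $z+\sum_{j>k}z^j/j!$. Now (2.6), (2.1) and (4.2) give the limit $M$.

*DA and WA in probability.* By (4.1), $F$ has symbol $E_k$. Also $\|F-I\|=O_{\mathbb P}(\delta)$, so $L$ has symbol $\log E_k$. From $(\log E_k)'=1-z^k/(k!\,E_k)$ we get

$$\log E_k(z)=z-\frac{z^{k+1}}{(k+1)!}+\frac{(k+1)\,z^{k+2}}{(k+2)!}+\cdots .\tag{4.3}$$

The DA generator has symbol $[\log E_k]_+$. In a nonzero row of $A$ we have $B_i=o_{\mathbb P}(\delta)$, and $G_i\ge c\delta$ with probability tending to one. So the WA generator has the same symbol. Then (4.2) gives the limit $D$, and (4.3) shows that $D>1$ exactly when $d\ge k+2$.

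*DA and WA in mean.* Write $Q'$ for either estimate. Let $\mathcal N$ be the event that no cell of distance greater than $k$ is observed. Its probability tends to one, so by Fatou's lemma it contributes at least $D-o(1)$ to the mean ratio.

Let $\Gamma$ consist of the paths from $s$ to $r$ whose cell distances sum to $d$, are each equal to $1$ or greater than $k$, and are not all $1$. By (2.1),

$$p'_{sr}(t)\,\mathbf 1_{\mathcal N^c}\ge \mathrm e^{-tq'_*}\sum_{\gamma\in\Gamma}\frac{t^{|\gamma|}}{|\gamma|!}\,(q')^\gamma\,\mathbf 1\{F^\gamma>0\}$$

whenever $L$ exists. Fix $\gamma\in\Gamma$. Under $\mathbb P^\gamma$ write $F=F_0+H$, where $F_0$ is an ordinary observed TPM and $\|H\|=O(1/n)=o(\delta)$. The logarithmic series gives

$$L=\log F_0+H+O_{\mathbb P}(\delta/n).$$

If $e\in\gamma$ has distance greater than $k$, then $F_e=H_e=1/n$ with probability tending to one, while $(\log F_0)_e=O_{\mathbb P}(\delta^{k+1})=o_{\mathbb P}(1/n)$. If $e$ has distance one, both $L_e$ and $F_e$ equal $(1+o_{\mathbb P}(1))\delta A_e$. We still have $B_i/G_i=o_{\mathbb P}(1)$ and $q'_*=o_{\mathbb P}(1)$.

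Thus $(q')^\gamma/F^\gamma\to1$ in $\mathbb P^\gamma$-probability. By (2.4) and Fatou's lemma,

$$\mathbb E\big[p'_{sr}(t)\mathbf 1_{\mathcal N^c}\big]\ge(1-o(1))\sum_{\gamma\in\Gamma}\frac{t^{|\gamma|}}{|\gamma|!}\,p^\gamma=(M-1+o(1))\,p_{sr}(t).$$

The equality holds because the sum consists of the leading terms of $\Phi_{sr}(m,t)$, except for the paths made only of cells of distance one. This proves (iii).

*QOG.* By (3.1), $\theta_i=o_{\mathbb P}(\delta)$, so the rates at distance one are unchanged to leading order. By (4.3), those at a distance $l$ with $2\le l\le k$ are $o_{\mathbb P}(\delta^l)$. If row $i$ has a cell of finite distance greater than $k$, it has one of distance exactly $k+1$. Then (4.3) and (3.1) give $\theta_i\ge c\delta^{k+1}$ with probability tending to one, and all rates beyond distance $k$ are deleted. The symbol is $z$, and $\mathcal R_d(z)=1$.

*The posterior mean.* Since $S_i\le hn$, (3.2) gives $q^{\mathrm{MC}}_{ih}\ge c/n$ for every $i<h$, with $c$ depending on the prior. The estimated PD is therefore at least $1-\mathrm e^{-ct/n}$. The true PD is $o(1/n)$. ∎

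Take $A$ tridiagonal with positive downgrade rates, and let $s=1$, $r=h$ and $k=1$. Then $d=h-1$ and

$$M=\mathcal R_{h-1}(\mathrm e^z-1)=\mathbb E\big[(\Pi_t/t)^{h-1}\big].$$

So (2.5) is sharp. For eight states this factor is $877$ at one year and $170\,389$ at three months.

The Bell number comes from double counting. A block of consecutive downgrades is already explained by the one-step rates. On the rare occasions when the block is observed, it also receives a direct rate, and on average this counts it a second time.

Table 4.1 lists the one-year factors for seven notches. Up to order $z^7$, the series $[\log E_k]_+-z$ for $k=1,\dots,5$ are

$$\frac{z^3}3+\frac{z^5}5+\frac{z^7}7,\qquad \frac{z^4}8+\frac{z^7}{56},\qquad \frac{z^5}{30}+\frac{z^7}{252},\qquad \frac{z^6}{144},\qquad \frac{z^7}{840}.$$

| Largest visible distance $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
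| MLE and QOG, in probability | 1 | 1 | 1 | 1 | 1 | 1 |
| DA and WA, in probability | 1575 | 196 | 105 | 36 | 7 | 1 |
| MLE, mean | 877 | 205 | 65 | 30 | 9 | 2 |
| DA and WA, mean (lower bound) | 2451 | 400 | 169 | 65 | 15 | 2 |
| MLE without singletons, mean | 1 | 1 | 1 | 1 | 1 | 1 |

*Table 4.1: Limiting ratio of estimated to true PD under (4.1), for $d=7$ and $t=1$.*

### 4.2 Critical Sample Sizes

More data need not reduce the relative error. Between the regimes (4.1), the MLE loses its accuracy.

**Proposition 4.2.** *Let $Q=\delta A$ and $2\le k\le d(s,r)<\infty$, and suppose $n\delta^k$ has a finite positive limit. Then $\hat p_{sr}(t)/p_{sr}(t)\ge1-o_{\mathbb P}(1)$. Moreover, for some $\kappa>0$ and all large $n$, this ratio exceeds $1+\kappa$ with probability at least $\kappa$.*

*Proof.* By Theorem 2.7 we may replace $\hat p_{sr}(t)$ by $\Phi_{sr}(\tilde q,t)$, whose terms are nonnegative. Since $n\delta\to\infty$, the shortest paths made of cells of distance one contribute $(1+o_{\mathbb P}(1))\,p_{sr}(t)$.

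Take one such path and replace its first $k$ cells by a single cell $e$. The count $N_e$ converges in law to a Poisson variable with positive mean, and $u_e\sim p_e$. Hence $\tilde q_e\ge p_e/2$ with probability bounded away from zero. On this event the new path adds at least $(c-o_{\mathbb P}(1))\,p_{sr}(t)$. ∎

This gives a possible reason for the absence of a downward trend in the investment grade errors of [dRS18, Section 4.1].

### 4.3 Rates of Different Orders

Theorem 4.1(iv) does not extend to all resolved sequences. The threshold $\theta_i$ is shared by a whole row, so noise in a large entry can erase a small one.

**Proposition 4.3.** *There is a resolved sequence with $h=4$ along which the number of observed defaults from state $1$ tends to infinity in probability, yet QOG estimates its PD as zero with probability at least $1/2-o(1)$.*

*Proof.* For large $n$ let $q_{12}=q_{23}=\lambda/2$ and $q_{14}=n^{-3/4}$, with no other jumps. Every cell of positive probability is visible, and $np_{14}$ is of order $n^{1/4}$. The matrices $F$ and $L$ vanish wherever $P$ does. So the QOG chain can reach default only through the cell $(1,4)$. We have

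$$L_{14}=F_{14}\,\frac{\log F_{11}}{F_{11}-1}=O_{\mathbb P}(n^{-3/4}).$$

At $F_{14}=0$, the map $(F_{12},F_{13},F_{23})\mapsto(L_{12},L_{13},L_{23})$ is a local diffeomorphism, with the exponential as its inverse. The three frequencies satisfy a central limit theorem with nonsingular covariance, and $q_{14}$ and $F_{14}$ are $o_{\mathbb P}(n^{-1/2})$. By the delta method, $\sqrt n\,L_{13}$ converges to a centred normal variable with positive variance.

By (3.1), $\theta_1\ge(-L_{13})_+/4$. This exceeds $L_{14}$ with probability tending to $1/2$, and the only default rate is then deleted. ∎

## 5 Conclusions and future research

In the model studied here, maximum likelihood recovers probabilities far below $1/n$ with small relative error, and resolved sequences are exactly those on which it does so for the whole TPM. Each of the four competitors we considered fails on some resolved sequence. This supports the ranking found numerically in [dRS18].

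The MLE can still have a large upward bias, caused by rare samples that contain a single long migration. For small rates on resolved sequences, and probabilities that are not exponentially small, the bias disappears once singletons are moved to the diagonal. This correction relies on rare migrations being indirect. It also discards the evidence for a real direct jump that has been seen only once.

Our constants are limits, and we make no claim about their accuracy for a given rating data set. Finite sample versions, very unequal cohorts, and the bias for rates that do not tend to zero remain open.

## A Proofs

### A.1 Proof of Lemma 2.1

Construct the chain from independent Poisson clocks, one of rate $q_e$ for each cell. If it goes from $s$ to $r$ by time $t$, erasing loops gives a path $\gamma$ whose clocks ring in order. The expected number of such ordered tuples of rings is $q^\gamma t^{|\gamma|}/|\gamma|!$. This proves the upper bound in (2.1). The probability that the chain follows exactly $\gamma$ on $[0,t]$ is at least $\mathrm e^{-q_*t}$ times the same number, which proves the lower bound.

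(a) The entries of $\Phi(Q,\cdot)$ are polynomials of degree less than $h$ with nonnegative coefficients. So the first three claims follow from (2.1). In particular $P^j\le CP$ for $0\le j\le3h$, and $p^\gamma\le(P^{|\gamma|})_{sr}\le Cp_{sr}$.

(b) We have $P'(v)\le\Phi(Q',v)\le\sum_{j<h}(av)^jP^j\le Ca^{h-1}P$.

(c) By (a) and (b), both $P(v)$ and $P'(v)$ are at most $CP$ for $v\le t$. Since $p_{ii}\ge\mathrm e^{-\lambda}$, the bound $|Q'-Q|\le CaP$ also holds on the diagonal. Duhamel's formula gives

$$|P'(t)-P(t)|\le\int_0^tP'(v)\,|Q'-Q|\,P(t-v)\,dv\le CaP^3\le CaP(t).$$

(d) The spectra of $Q$ and $Q'$ lie in the disc $|z+\lambda|\le\lambda$. As $\lambda<\pi$, these matrices are the principal logarithms of $P$ and $P'$; compare [Dav10, Theorem 11]. The exponential maps the disc to a compact subset of $\mathbb C\setminus(-\infty,0]$. Fix a contour in the slit plane that surrounds this compact set. Then

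$$Q'-Q=\frac1{2\pi\mathrm i}\oint\log z\ (zI-P')^{-1}(P'-P)(zI-P)^{-1}\,dz .$$

On the contour $|\det(zI-P)|\ge c$. By the Cayley–Hamilton theorem, $(zI-P)^{-1}$ is a combination of $I,P,\dots,P^{h-1}$ with uniformly bounded coefficients. Part (a) then gives $|(zI-P)^{-1}|\le CP$, and likewise for $P'$. Therefore

$$|Q'-Q|\le CP'(aP+bJ)P\le C(aP^3+bJ)\le C(aP+bJ).$$

The middle step uses $P'\le2P+bJ$, $P'J=J$ and $JP^j\le hJ$. ∎

### A.2 Proof of Lemma 2.2

Let $U$ have rate $\lambda/h$ on every cell, and put $Q^+=(1-1/n)Q+U/n\in\mathcal Q$. Then $|P^+-P|\le CJ/n$, and $p^+_{sr}\ge c/n$ for $s<h$. Hence $\bar p_{sr}\le Cp^+_{sr}$ for $s<h$.

Write $\mathrm{KL}$ for the Kullback–Leibler divergence summed over the rows $s<h$. Maximality of $\hat Q$ and the chi-square bound on this divergence give

$$\mathrm{KL}(F\|\hat P)\le\mathrm{KL}(F\|P^+)\le\sum_{s<h}\sum_r\frac{(F_{sr}-p^+_{sr})^2}{p^+_{sr}}\le C\zeta .$$

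The divergence dominates the squared Hellinger distance, and $|\sqrt{p^+_{sr}}-\sqrt{p_{sr}}|\le C/\sqrt n$. So $|\sqrt{\hat p_{sr}}-\sqrt{p_{sr}}|\le C\sqrt\zeta$, which proves the bound for $\hat p_{sr}$.

That bound implies $|\hat P-P|\le aP+(C\zeta/a)J$ for every $a\in(0,1]$. Lemma 2.1(d) gives $|\hat q_{sr}-q_{sr}|\le C(ap_{sr}+\zeta/a)$. Take $a=\min\{1,\sqrt{\zeta/p_{sr}}\}$. ∎

### A.3 Proof of Lemma 2.6

We first show that $\hat q_*\to0$ as $\eta\to0$, uniformly in $F$ and in the choice of maximizer. For $\eta\le\lambda$ we have $F-I\in\mathcal Q$, and (2.1) gives $\mathrm e^{F-I}\ge\mathrm e^{-\eta}F$. Thus

$$\ell(\hat Q)\ge\sum_{s,r}F_{sr}\log F_{sr}-h\eta\longrightarrow0 .$$

Every term of $\ell$ is nonpositive, so $\hat p_{ss}\to1$ for each $s$. Hence $\mathrm e^{\operatorname{tr}\hat Q}=\det\hat P\to1$, which proves the claim.

For small $\eta_0$ the constraints $\hat q_i\le\lambda$ are therefore inactive. The score (2.2) is then nonpositive on every cell, and zero where $\hat q_e>0$.

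Let $w=\max_{s,r}W_{sr}$ and $\rho=\eta+\hat q_*$. Since $\hat P(v)=I+O(\hat q_*)$ on $[0,1]$,

$$\frac{\partial\ell}{\partial q_{ij}}(\hat Q)=W_{ij}-W_{ii}+O(\hat q_*w),\qquad W_{ii}=1+O(\rho).$$

It follows that $w\le1+C\rho+C\hat q_*w$, so $w\le2$ when $\eta_0$ is small. Consequently $W_e\le1+C\rho$ on every cell, and $W_e\ge1-C\rho$ where $\hat q_e>0$.

By (2.1), $\hat p_e=(1+O(\rho))(\hat q_e+u_e(\hat Q))$. If $\hat q_e>0$, we obtain $\hat q_e+u_e(\hat Q)=(1+O(\rho))F_e$. If $\hat q_e=0$, we obtain $u_e(\hat Q)\ge(1-C\rho)F_e$. In both cases

$$\big|\hat q_e-(F_e-u_e(\hat Q))_+\big|\le C\rho F_e .$$

For small $\eta_0$ this gives $\hat q_e\le2F_e$. Summing over a row yields $\hat q_*\le2\eta$, so $\rho\le3\eta$, and the lemma follows. ∎
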